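# Incentive Design for Adaptive Agents: The Value of Paying a Rival

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal with a fixed total budget wants an adaptive agent to select a target action as often as possible in $R$ periods. The optimal policies found by Chen, Kung, Parkes, Procaccia and Zhang never pay for any other action. We ask what such payments are worth when the agent's experiences are random, and show that the largest factor they can gain is $\ln R\pm O(1)$. The upper bound comes from a policy that pays only for the target and knows nothing about the other actions. Given the distribution of the target's values, and observing the current one, it is $(1+\ln R)$-competitive with a principal who foresees every realization. This ratio is optimal up to an additive $o(1)$. If the distribution is replaced by $N\ge1$ samples, the optimal ratio is $(1+o(1))(\sqrt{2R/N}+\ln R)$, uniformly in $N$.

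**Keywords:** principal-agent problem, environment design, prophet inequalities

## 1. INTRODUCTION

A marketer has a year's supply of discounts with which to attract a consumer. She can spend them now, or wait for the consumer to tire of other brands, at the risk that he grows attached to one. She also has a less obvious option: she can pay him to try a competitor.

Chen et al. [2] model such situations with an agent whose value for an action changes only when he selects it. In each case that they solve, the last option is worthless. Paying only for the target is optimal with a per-period budget, and for inducing the target once. It is also optimal for inducing the target many times with an across-period budget, if transitions are deterministic and known. If they are unknown, that last problem admits no bounded competitive ratio.

Their model also allows random transitions, as when a consumer learns from his purchases. We study the across-period problem in this case. Calling each non-target action a *rival*, we ask how much the principal can gain by paying for rivals.

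**Our results.** A principal who knows all distributions and sees all states can gain a factor of $\ln R-O(1)$ by paying for a rival, already with three actions. She can never gain more than $1+\ln R$. The gain remains unbounded if the deadline is removed.

The upper bound holds in a stronger form. We give a policy that pays only for the target and has no model of the rivals and no view of their values. In expectation it obtains a $1/(1+\ln R)$ fraction of the clairvoyant optimum. Knowing the rivals' distributions, seeing their values and paying for them improves this worst-case ratio by only an additive $o(1)$.

We then determine how much the principal must know about the target. One sample of its value sequence gives ratio $(1+o(1))\sqrt{2R}$, and $N$ samples give $(1+o(1))(\sqrt{2R/N}+\ln R)$. Both leading constants are optimal, and the policy runs in polynomial time.

**Related work.** The closest work is [2]. Our description of the clairvoyant optimum restates its threshold lemma and its policy OPTc. For random transitions and an across-period budget, [2] treats one two-action example over two and three periods. We know of no published general guarantee for this case. Later work on paying bandit agents [6, 9, 13, 14, 15] studies reward or regret under specific learning models, whereas our belief updates are arbitrary.

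Drawing a threshold on a logarithmic scale is the standard technique of online search [5], and logarithmic ratios also arise for adversarial bandits with knapsacks [7]. If the target is deterministic and the rivals are observed, our problem is an instance of online search. With a random target, that reduction competes only with a principal who foresees the rivals. Accounting separately for foresight about the target costs a second logarithmic factor, which our analysis avoids. A related logarithmic loss appears when a fixed price mediates between an independent buyer and seller [3].

Prophet inequalities from samples were introduced by Azar et al. [1]. For independent rewards, one sample of each already gives the optimal worst-case ratio [12]. Kleer et al. [8] obtain bounds for random walks that depend sharply on the number of samples. Our lower bound for samples borrows the use of Ramsey's theorem to remove numerical information from Moran et al. [10] and Correa et al. [4].

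## 2. THE BASIC MODEL

There is a target action $g$ and a finite, nonempty set of rivals. Each action has a random sequence of states and advances along it when selected. Its value after $k$ selections is $v_i(k)$. The initial value $v_g(0)$ is a known constant, and the target's sequence is independent of the rivals' sequences. The latter may be mutually dependent, or fixed in advance by an adversary.

In each of $R\ge2$ periods the principal offers nonnegative incentives. The agent selects the action with the largest sum of value and incentive, breaking ties for the target and otherwise by a fixed order. Only the incentive on the selected action is paid. Total payments must be at most $B>0$ on every run. The objective is the expected number of selections of $g$, the stochastic version of Induce-Multi in [2].

**The online model.** A policy is *informed* if it knows all distributions and sees all past and current states. It is *target-only* if it never offers an incentive on a rival. Let ANY be the optimal expected number of selections over informed policies, and TAR the optimum over informed target-only policies. Let OFF be the random number achievable with all sequences known in advance. Then
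$$\mathrm{TAR}\le \mathrm{ANY}\le \mathbb E[\mathrm{OFF}].$$
A policy is *$c$-competitive* if its expected number of selections is at least $\mathbb E[\mathrm{OFF}]/c$ on every instance.

**Problem 1.** *How large can* $\mathrm{ANY}/\mathrm{TAR}$ *be over $R$ periods?*

We summarize the rivals by running the agent on them alone, with no incentives. Let $h_t$ be the highest rival value after $t-1$ selections in this *unassisted run*, and put
$$\ell_t=\min_{u\le t}h_u,\qquad \ell_0=+\infty,\qquad s_t=R-t+1.$$
Under a target-only policy, rivals are selected in the same order as in the unassisted run.

We summarize the target by the highest level at which the budget can hold it for $m$ selections:
$$W_m=\max\Big\{\theta:\sum_{k<m}(\theta-v_g(k))^+\le B\Big\}.$$
Thus $v_g(0)+B=W_1\ge W_2\ge\dots\ge W_R$. The number of selections affordable at level $\theta$ is $D(\theta)=|\{m\le R:W_m\ge\theta\}|$.

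## 3. KNOWN DISTRIBUTION

### 3.1 Provide only to the target

Our policies adjust their level only when a rival is selected. They observe the selections and the target's current value.

**Definition 1.** *The policy with* schedule $(\theta_1,\dots,\theta_R)$ *acts as follows. After $t-1$ selections of rivals and $k$ of the target, it offers $(\theta_t-v_g(k))^+$ on the target if the remaining budget permits, and otherwise offers nothing.*

**Lemma 1 (Schedule Lemma).** *If $\tau$ is the first index with $h_\tau\le\theta_\tau$, the policy obtains at least $\min\{s_\tau,D(\theta_\tau)\}$ selections.*

*Proof.* Suppose it obtains fewer. Then rivals are selected at least $\tau$ times. Consider the period of the $\tau$-th rival selection, and let $k<D(\theta_\tau)$ be the number of earlier target selections.

No money was spent at an index $t<\tau$, since a positive offer there raises the target only to $\theta_t<h_t$. Past payments and the current offer therefore total at most $\sum_{j\le k}(\theta_\tau-v_g(j))^+\le B$. So the offer is made, and it brings the target to at least $h_\tau$. The agent selects the target, a contradiction. □

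The equality in the next lemma is essentially from [2].

**Lemma 2.** *On every realization,*
$$\mathrm{OFF}=\max_t\min\{s_t,D(h_t)\}\le\sum_{t=1}^R\Big(\min\{s_t,D(\ell_t)\}-\min\{s_t,D(\ell_{t-1})\}\Big).$$

*Proof.* The constant schedule at level $h_t$ obtains at least $\min\{s_t,D(h_t)\}$.

Conversely, suppose some incentives obtain $m\ge1$ selections. Let $\theta$ be the smallest value of the best rival over those $m$ periods. The budget constraint gives $D(\theta)\ge m$. With $k_i=\min\{k:v_i(k)\le\theta\}$, the deadline gives $\sum_{i\ne g}k_i\le R-m$. In the unassisted run, no rival $i$ is selected more than $k_i$ times while the best rival exceeds $\theta$. Hence $h_t\le\theta$ for some $t\le R-m+1$, and $\min\{s_t,D(h_t)\}\ge m$.

For the inequality, fix $T$. Each summand is nonnegative, and for $t\le T$ it does not increase when $s_t$ is replaced by $s_T$. The first $T$ summands then telescope to $\min\{s_T,D(\ell_T)\}\ge\min\{s_T,D(h_T)\}$. □

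The principal faces uncertainty about both the rivals and the target. We handle both through one quantity, the expected *share* of the remaining periods that she can afford:
$$a_t(\theta)=\mathbb E\min\Big\{1,\frac{D(\theta)}{s_t}\Big\}=\frac1{s_t}\sum_{m\le s_t}\Pr[W_m\ge\theta].$$
It is nondecreasing in $t$, and nonincreasing and left-continuous in $\theta$. It tends to $1$ as $\theta\to-\infty$. It is at least $1/R$ for $\theta\le W_1$ and is zero otherwise. For $y\in(0,1)$ put $\theta_t(y)=\max\{\theta:a_t(\theta)\ge y\}$, so that
$$h\le\theta_t(y)\iff a_t(h)\ge y.\tag{1}$$

**Definition 2.** *The 'only provide to target, paced' (OPTp) policy draws $y\in(0,1)$ with density*
$$\frac1{(1+\ln R)\max\{y,1/R\}}$$
*and follows the schedule $(\theta_t(y))_{t\le R}$.*

For example, if the target's value is always zero, OPTp offers $B/\lceil ys_t\rceil$.

**Theorem 1.** *OPTp is $(1+\ln R)$-competitive. In particular,* $\mathrm{ANY}\le(1+\ln R)\,\mathrm{TAR}$.

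*Proof.* Condition on the rivals' sequences, which leaves the target's distribution unchanged. Let $I_t=(a_t(\ell_{t-1}),a_t(\ell_t)]$. Lemma 2 gives
$$\mathbb E[\mathrm{OFF}]\le\sum_t s_t|I_t|.\tag{2}$$
If $y\in I_t$, then $\ell_t=h_t$, so $a_t(h_t)\ge y$. For $u<t$ we have
$$a_u(h_u)\le a_t(\ell_{t-1})<y.$$
Thus $t$ is the first index with $a_t(h_t)\ge y$. In particular, the intervals $I_t$ are disjoint.

By (1) and the schedule lemma, the expected number of selections given $y\in I_t$ is at least
$$s_t\,a_t(\theta_t(y))\ge s_t\max\{y,1/R\}.$$
Integrating against the density of $y$ gives at least $\sum_t s_t|I_t|/(1+\ln R)$. Now apply (2). □

To show that this ratio is optimal, we use a target that is expensive twice and then free. Let $B=1$, $\lambda_j=3^{-j}$ and $\lambda_\infty=0$. For a random $Z\in\{1,2,\dots,\infty\}$, the *toll target* has values
$$0,\quad 2\lambda_Z-1,\quad 1,\quad 1,\ \dots$$
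The principal learns $Z$ only after the first selection.

**Lemma 3.** *Let $j$ be finite and all rival values positive. If $Z\le j$, then $D(\lambda_j)=R$. If $Z>j$ and the first selection is paid at least $\lambda_j$, there is no second selection.*

*Proof.* At level $\lambda_j$ the first two selections cost $1+2\lambda_j-2\lambda_Z$, and the rest are free. If $Z>j$, at most $1-\lambda_j\le1-3\lambda_Z$ remains after the first selection, while the second costs more than $1-2\lambda_Z$. □

**Theorem 2.** *There are two-action instances with* $\mathbb E[\mathrm{OFF}]\ge(1+\ln R-o(1))\,\mathrm{ANY}>0$.

*Proof.* Let $L=\lfloor\sqrt R\rfloor$ and $r=R^{1/L}$. Pair the toll target with a rival whose values are
$$\lambda_0,\lambda_1,\dots,\lambda_J,3,3,\dots\tag{3}$$
States reveal only the values so far. Take $J,Z\le L$ independent, with
$$\Pr[J\ge j]=r^{-j},\qquad \Pr[Z\le j]=\frac{r^j-1}{R-1}\qquad(0\le j\le L).$$

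Fix a policy's coins. The target cannot be induced once the rival's value is 3. Before then, and until the first target selection, the policy learns only that the rival is still descending. So either it never induces the target, or it first does so at a fixed index $j$, provided $J\ge j$. By Lemma 3 it expects at most
$$r^{-j}\big(1+(R-1)\Pr[Z\le j]\big)=1.$$

We always have $\mathrm{OFF}\ge1$, and $\mathrm{OFF}\ge R-L$ if $Z\le J$. Therefore
$$\mathbb E[\mathrm{OFF}]\ge\Big(1-\frac LR\Big)\mathbb E[r^J]=\Big(1-\frac LR\Big)\big(1+L(1-R^{-1/L})\big)=1+\ln R-o(1).\quad\square$$

### 3.2 Provide to a rival

By Lemma 2, paying rivals is useless on any realization known in advance. It can nevertheless change the order in which uncertainty is resolved.

Suppose a familiar brand is about to lose its appeal. Afterwards the consumer will try a slightly less attractive novelty, which may absorb him for the rest of the year. A tiny payment makes him try the novelty first. If it absorbs him, the episode now ends early enough for the marketer to use her discounts. Repeating this device recovers almost the whole value of foresight.

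**Theorem 3.** *For all sufficiently large $R$, there is an instance with three actions, only one of them random, in which* $\mathrm{ANY}/\mathrm{TAR}\ge\ln R-9$.

*Proof.* Take integers $1=d_1<\dots<d_L$, put $T_j=\sum_{i<j}(d_i+1)$, and suppose $T_L+d_L\le R$. Let $\eta=R^{-3}$ and $B=1+3R\eta$. Note that $1/d_{j+1}+\eta<1/d_j$. The actions are as follows.

- The target always has value 0.
- Rival 1 has value $1/d_j+\eta$ for $d_j$ selections, for $j=1,\dots,L-1$ in turn. It then stays at $1/d_L+\eta$.
- Rival 2 starts in state 1 and has value $1/d_j$ in state $j$. When selected in state $j<L$, it advances to state $j+1$ with probability $d_j/d_{j+1}$. Otherwise it begins a *binge*: its value is 3 for $R-T_{j+1}$ selections, and 0 thereafter. State $L$ is absorbing.

Rival 2's sequence contains state $j$ with probability $1/d_j$.

*Target-only policies.* Before a binge, the rivals are selected in stages: $d_j$ selections of rival 1, then one of rival 2. A binge from state $j$ is thus triggered in period $T_{j+1}$ or later. It lasts until the deadline, and the target is unaffordable throughout.

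Fix the policy's coins. On the run with no binge, let $m_j$ count the target selections made while rival 2 is in state $j$. Each costs at least $1/d_j$, so $\sum_jm_j/d_j\le B$. Every other run agrees with this one until its binge, so the expected number of selections is also $\sum_jm_j/d_j$. Hence $\mathrm{TAR}\le1+3/R^2$.

*Paying rival 2.* At the start of each stage $j<L$, offer $2\eta$ on rival 2, so that it is selected before rival 1. If it advances, wait $d_j$ periods for rival 1 to drop, which begins stage $j+1$. If it binges, the binge ends with period
$$T_j+1+(R-T_{j+1})=R-d_j.$$
Then buy $d_j$ target selections at $1/d_j+\eta$ each. On reaching stage $L$, buy $d_L$ selections in the same way. The total cost is at most $2L\eta+1+R\eta\le B$. Thus
$$\mathrm{ANY}\ge1+\sum_{j<L}\Big(1-\frac{d_j}{d_{j+1}}\Big).\tag{4}$$

*Choice of stages.* Let the $d_j$ be the distinct positive values of $\lfloor R/(4k^2)\rfloor$ for integers $k\ge1$. For large $R$ the smallest is 1, and $T_L+d_L\le2\sum_jd_j\le\pi^2R/12<R$.

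Each consecutive pair $d_{j+1},d_j$ comes from some pair $k,k+1$, with a different $k$ for each $j$. Since $d_{j+1}\le(1+1/k)^2(d_j+1)$, the number $z_j=\ln(d_{j+1}/d_j)$ is at most $2/k+1/d_j$. Using $1-e^{-z}\ge z-z^2/2$ in (4) gives
$$\mathrm{ANY}\ge1+\ln\lfloor R/4\rfloor-\sum_{k\ge1}\frac4{k^2}-\sum_{d\ge1}\frac1{d^2}\ge\ln R-8.7$$
for large $R$. Dividing by $1+3/R^2$ completes the proof. □

Theorems 1 and 3 answer Problem 1 up to an additive constant. The construction is tuned to the deadline, but an unbounded gain does not depend on such tuning.

**Theorem 4.** *For each integer $L\ge1$ there is a single three-action instance with* $\mathrm{ANY}/\mathrm{TAR}\ge L/3$ *for every horizon $R\ge(2L)^L+2L$, including $R=\infty$.*

The proof is in Appendix A.1.

## 4. SAMPLED DISTRIBUTION

Suppose now that the principal does not know the target's distribution. She has $N\ge1$ independent samples of its value sequence, for example from product trials. An *$N$-sample policy* sees these samples, the agent's selections and the target's current value. It has no other information about the rivals, although it may pay for them. Let $\rho(R,N)$ be the infimum of the competitive ratios of such policies, and write $\sigma=\sqrt{2R/N}$.

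**Theorem 5.** *As $R\to\infty$, uniformly in $N\ge1$,*
$$\rho(R,N)=(1+o(1))\big(\sqrt{2R/N}+\ln R\big).$$

### 4.1 Pacing from samples

Discard all but $2R$ samples if there are more, so that $\sigma\ge1$. Let $W^i_m$ be the levels computed from sample $i$. For $y\in(0,N]$, let $\hat\theta_t(y)$ be the $\lceil ys_t\rceil$-th largest entry of the list
$$(W^i_m:\ i\le N,\ m\le s_t).\tag{5}$$

Samples miss rare opportunities, so we give extra weight to the highest entries. Put $\beta=2/\sigma$ and $\gamma=2/\sqrt\sigma\ge\beta$, and define
$$f(u)=\begin{cases}(\beta+\gamma-u)/(\beta\gamma)&0\le u\le\gamma,\\ 1/u&u>\gamma.\end{cases}$$
The linear piece meets $1/u$ at $\beta$ and $\gamma$. Hence $f$ is convex and decreasing, and
$$uf(u)\ge\min\{1,u/\beta\}.\tag{6}$$

**Definition 3.** *The 'only provide to target, sampled' (OPTs) policy randomizes with the following weights, normalized to sum to one. With weight $\sigma/2$ it offers all of $B$ on the target until it is accepted. With density $f((y-1)^+)$ over $y\in(0,N]$, it follows the schedule $(\hat\theta_t(y))_{t\le R}$.*

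**Lemma 4.** *For $N\le2R$, OPTs is $(\sigma+\sqrt\sigma+1+\ln R)$-competitive.*

*Proof.* The total weight is at most
$$\frac\sigma2+f(0)+\int_0^Nf\le\frac\sigma2+\Big(\frac1\beta+\frac1\gamma\Big)+\Big(1+\frac\gamma{2\beta}\Big)+\ln R=\sigma+\sqrt\sigma+1+\ln R,$$
where we used $N/\gamma=R\sigma^{-3/2}\le R$. It suffices to show that the expected number of selections under the unnormalized weights is at least $\mathbb E[\mathrm{OFF}]$.

Condition on the rivals. If $\ell_R>W_1$, then $\mathrm{OFF}=0$. Otherwise offering $B$ obtains a selection, and contributes at least $\sigma/2$.

Let $A_t(\theta)$ be the number of entries of (5) that are at least $\theta$, divided by $s_t$. Like $a_t$, it is nondecreasing in $t$ and nonincreasing in $\theta$. Also, $h\le\hat\theta_t(y)$ exactly when $A_t(h)\ge y$. As in Theorem 1, the schedule has $\tau=t$ whenever $A_t(\ell_{t-1})<y\le A_t(\ell_t)$.

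Fix $t$ and rank the entries of (5) in decreasing order, breaking ties arbitrarily. This range of $y$ splits into intervals of length $1/s_t$, one for each entry $w=W^i_m$ in $[\ell_t,\ell_{t-1})$. On the interval for $w$ we have $\hat\theta_t(y)=w$, so given the samples the policy expects at least $s_ta_t(w)$ selections. On that interval we also have
$$y\le A_t(w)\le1+A_t^{-i}(w),$$
where $A_t^{-i}$ omits sample $i$. The entry therefore contributes at least $a_t(w)f(A_t^{-i}(w))$.

Given sample $i$, the mean of $A_t^{-i}(w)$ is $(N-1)a_t(w)$. By Jensen's inequality and monotonicity, the expected contribution is at least $a_t(w)f(Na_t(w))$. Summing over the $N$ samples and applying (6), index $t$ contributes at least
$$\sum_{m\le s_t}\mathbb E\Big[\mathbf 1\{\ell_t\le W_m<\ell_{t-1}\}\min\{1,Na_t(W_m)/\beta\}\Big].\tag{7}$$

By (1), for uniform $u\in(0,1)$ the level $\theta_t(u)$ is distributed as $W_m$ with $m$ uniform in $\{1,\dots,s_t\}$. This level lies in $[\ell_t,\ell_{t-1})$ exactly when $u\in I_t$, and $a_t(\theta_t(u))\ge u$. So (7) is at least $s_t\int_{I_t}\min\{1,Nu/\beta\}\,du$.

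The $I_t$ are disjoint, so by (2) the schedules together contribute at least
$$\sum_ts_t|I_t|-R\int_0^\infty\Big(1-\frac{Nu}\beta\Big)^+du\ \ge\ \mathbb E[\mathrm{OFF}]-\frac{R\beta}{2N}\ =\ \mathbb E[\mathrm{OFF}]-\frac\sigma2.$$
Adding the contribution of the offer $B$ completes the proof. □

The levels $W^i_m$ and the schedules can be computed by sorting. A principal who can simulate the target therefore obtains a $(3+\ln R)$-approximation from $2R$ simulations, in time polynomial in $R$ and independent of the number of rivals.

### 4.2 What samples cannot reveal

For the matching bound we use the toll target and a rival that allows only one attempt. We spread the possible levels so widely that the principal can use only the ranks of her samples.

**Lemma 5.** *If $\sigma\ge2$, then*
$$\rho(R,N)\ge\frac{\sigma+\ln R-3\ln\sigma}{1+4/\sigma}.$$

The proof is in Appendix A.2.

*Proof of Theorem 5.* For every $N$, Lemma 4 gives $\rho\le\sigma+\sqrt\sigma+3+\ln R$. Since $\sqrt\sigma\le(\sigma+\ln R)/(2\sqrt{\ln R})$, this proves the upper bound. For the lower bound use Lemma 5 if $\sigma\ge\sqrt{\ln R}$. Otherwise use Theorem 2, which applies because an informed policy can draw its own samples. □

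## 5. DISCUSSION

Table 1 collects the results. A fully informed principal can lose a factor of about $\ln R$ by refusing to pay rivals. Yet a principal who ignores the rivals altogether loses no more than $1+\ln R$, even against perfect foresight.

| Principal | Benchmark | Worst-case ratio |
|---|---|---|
| Informed, target-only | Informed | $\ln R\pm O(1)$ (Thms 1, 3) |
| Informed | Clairvoyant | $1+\ln R-o(1)$ (Thms 1, 2) |
| Knows only the target's distribution | Clairvoyant | $1+\ln R-o(1)$ (Thms 1, 2) |
| Has $N$ samples of the target | Clairvoyant | $(1+o(1))(\sqrt{2R/N}+\ln R)$ (Thm 5) |

**Table 1: Results for an across-period budget over $R$ periods.**

Chen et al. ask for tractable policies when the agent's model is known but his beliefs are private. Our policies allow his beliefs about the rivals to be private, but they observe his current value for the target.

Against the clairvoyant benchmark, this observation cannot be dropped. Let $B=1$, give the rival values $1,3,3,\dots$, and give the target values $1,U,1-U,1,1,\dots$, with $U$ uniform on $[0,1]$. Then $\mathrm{OFF}=R$. A third selection requires a second offer of exactly $1-U$, so a principal who cannot see $U$ almost surely obtains at most two.

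Our lower bounds use specially designed belief updates. It remains open how much paying rivals can gain, and how much private beliefs cost, when the agent averages independent rewards.

## APPENDIX

## A. PROOFS

### A.1 Proof of Theorem 4

Let $d_j=(2L)^j$ for $0\le j\le L$, let $\eta>0$ be sufficiently small, and put $B=1+(2L+d_L)\eta$. The target always has value 0. Both rivals start in state 0, and state $L$ is absorbing.

- Rival 1 has value $1/d_j+\eta$ in state $j$. When selected there, for $j<L$, it advances with probability $1/L$. Otherwise it has value 3 forever.
- Rival 2 has value $1/d_j$ in state $j$. When selected there, for $j<L$, it advances with probability $1/2$. Otherwise it is *stuck* at value $1/d_j$ forever.

Consider the policy that offers $2\eta$ on rival 2 whenever both rivals are in state $j<L$. If rival 2 becomes stuck, the policy buys $d_j$ target selections. If it advances, the policy lets rival 1 be selected. If both reach state $L$, it buys $d_L$ selections. This respects the budget and the horizon. Both rivals reach state $j$ with probability $1/d_j$, so $\mathrm{ANY}\ge L/2+1$.

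Under a target-only policy, rival 1 is selected first in each stage. Fix the policy's coins, and consider first the target selections made while every transition has been an advance. Such a selection with rival 2 in state $j$ costs at least $1/d_j$ and is reached with probability at most $1/d_j$. These selections all lie on the run in which every transition advances, so they contribute at most $B$ in expectation.

Nothing can be bought after rival 1 fails to advance. Rival 2 becomes stuck in state $j$ with probability at most $1/(2Ld_j)$, after which at most $Bd_j$ selections can be bought. Summing over $j<L$ gives $\mathrm{TAR}\le3B/2$. Hence $\mathrm{ANY}/\mathrm{TAR}\ge(L+2)/(3B)\ge L/3$ for small $\eta$. □

### A.2 Proof of Lemma 5

Fix an $N$-sample policy. Use the toll target and a rival with values $\lambda_J,3,3,\dots$. The samples amount to independent copies $Z_1,\dots,Z_N$ of $Z$. We may assume that the policy first shuffles them.

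Let $j\in\{0,1,\dots,\infty\}$ be the least index for which $\lambda_j$ is at most the policy's first offer on the target. If $j>J$, the rival is selected and the target is never induced. Together with Lemma 3, this bounds the number of selections by
$$\mathbf 1\{j\le J\}+(R-1)\mathbf 1\{Z\le j\le J\}.\tag{8}$$

*Reduction to ranks.* For a set $S$ of $N$ positive integers, let $F_S(z)$ be the probability that $j\le z$ when the samples are $S$. Fix $\epsilon>0$. Color each set $T=\{t_0<\dots<t_N\}$ of positive integers by the vector
$$\big(\lfloor F_{T\setminus\{t_k\}}(t_k)/\epsilon\rfloor\big)_{k=0}^N.$$
Ramsey's theorem [11] says that any finite coloring of the $(N+1)$-element subsets of the positive integers is constant on those contained in some infinite set. Let $H=\{z_1<z_2<\dots\}$ be such a set.

Put $S^*=\{z_2,z_4,\dots,z_{2N}\}$ and $c_k=F_{S^*}(z_{2k+1})$. Then $0\le c_0\le\dots\le c_N\le1$, and
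$$|F_S(z)-c_k|\le\epsilon\tag{9}$$
whenever $S\subset H$, $z\in H\setminus S$, and exactly $k$ elements of $S$ lie below $z$. Put $p_0=c_0$ and $p_k=c_k-c_{k-1}$. These numbers are nonnegative and sum to at most one.

*The instance.* Let $q=\sigma/R$, so that $Nq=2/\sigma\le1$. Let $Q\in(0,1]$ have tail
$$G(u)=\Pr[Q\ge u]=\begin{cases}1&0<u\le q,\\ 1/(R\max\{u,\sigma/N\})&q<u\le1.\end{cases}$$
This is a valid tail, since the second expression is at most $N/(R\sigma)=2/\sigma^3$. Let $U_0,\dots,U_N$ be uniform on $(0,1)$, independent of each other and of $Q$. For a large integer $M$, set
$$Z=z_{2\lceil MU_0\rceil},\qquad Z_i=z_{2\lceil MU_i\rceil},\qquad J=z_{2\lceil MQ\rceil+1}.$$
If $U_0\le Q$, then $Z<J$ and $\mathrm{OFF}=R$. Since $q\le\sigma/N$,
$$\mathbb E[\mathrm{OFF}]\ge R\int_0^1G(u)\,du\ge\sigma+\big(\ln(N/\sigma)\big)^+\ge\sigma+\ln R-3\ln\sigma.\tag{10}$$

*The policy's performance.* Except with probability at most $(N+2)^2/M$, the $N+2$ rounded numbers are distinct, so rounding preserves their order. Condition on such an outcome, and let $Y_1<\dots<Y_N$ be $U_1,\dots,U_N$ in increasing order.

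Let $Z^-$ precede $Z$ in $H$. Neither $J$ nor $Z^-$ is a sample, because both have odd index. If $Z<J$, then $\Pr[Z\le j\le J]\le F_S(J)-F_S(Z^-)$, and otherwise this probability is zero. By (9), the conditional expectation of (8) is at most
$$p_0+\sum_{k=1}^Np_k\,\mathbf 1\{Y_k<Q\}\big(1+(R-1)\mathbf 1\{U_0<Y_k\}\big)+2R\epsilon.$$
For $k\ge1$, the expected coefficient of $p_k$ is at most
$$\mathbb E[G(Y_k)(1+RY_k)]\le\mathbb E\big[(1+RY_k)\mathbf 1\{Y_k\le q\}\big]+\frac2{\sigma^3}+\mathbb E\min\Big\{1,\frac{NY_k}\sigma\Big\}.$$

For $k=1$, the density of $Y_1$ is at most $N$. The first term is thus at most $Nq+NRq^2/2=2/\sigma+1$. The last is at most $1/\sigma$, since $\mathbb E[Y_1]=1/(N+1)$.

For $k\ge2$, we have $\Pr[Y_k\le q]\le(Nq)^2/2=2/\sigma^2$. The first term is thus at most $2(1+\sigma)/\sigma^2\le3/\sigma$, and the last is at most 1.

In both cases the sum is at most $1+4/\sigma$. The policy therefore expects at most
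$$1+\frac4\sigma+2R\epsilon+\frac{R(N+2)^2}M$$
selections. Comparing with (10), and letting $\epsilon\to0$ and $M\to\infty$, proves the lemma. □
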